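# Switch a Little, Evaluate Many: Optimal Multiple Policy Evaluation without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of evaluating $K$ target policies in an episodic MDP of horizon $H$ grows with the feature dimension $d$ when action values are linear but the dynamics need not be. We assume linearity only for policies that follow one target for a single step and another target afterwards. Our algorithm, SPLICE (Spectral Policy evaluation through LInear CErtificates), estimates all $K$ values to accuracy $\varepsilon$ with probability $1-\delta$. It uses $\widetilde{\mathcal O}(d^{3/2}H^2/\varepsilon^2)$ episodes, plus a polynomial term that does not depend on $\varepsilon$. The dependence on $K$ and $1/\delta$ is polylogarithmic.

We prove that the exponent $3/2$ is optimal, even for $H=3$ and with a generative model. Under Bellman completeness the optimal exponent is $1$. If each episode must follow a single target policy, the optimal exponent is $2$. Mixtures of the target policies are therefore minimax suboptimal by a factor of order $\sqrt d$, and a number of switching episodes independent of $\varepsilon$ removes this loss.

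## 1 Introduction

Treatment plans and recommendation sessions consist of several decisions, each of which changes the situation in which the next one is made. Training pipelines produce many candidate policies for such problems. Running each candidate separately costs about $K/\varepsilon^2$ episodes, so one would like the candidates to share data.

Suppose a hospital wants to compare several multi-stage protocols. The simplest trial assigns each patient to one protocol for the whole course of treatment. A more demanding trial moves some patients from one protocol to another along the way. The hospital needs to know how large each trial must be, and whether the second kind is worth the trouble.

Dann et al. [1] and Chen et al. [2] showed how to share data in tabular MDPs. Dragazis, Chen and Pacchiano [3] removed the dependence on the numbers of contexts and actions for contextual bandits with linear rewards. They sample from a mixture of the targets, and their cost is governed by a design value $\rho^\star\le d$. They ask for an extension to MDPs with function approximation, and whether other sampling strategies can beat mixtures.

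In an MDP, the counterpart of a linear reward is a linear action value. This is much weaker than linear dynamics or Bellman completeness, and it raises the following question.

> *When action values are linear but the dynamics are not, how many episodes does multiple-policy evaluation require, and do mixtures of the target policies attain this number?*

We answer it under *switch realizability*: the action value of following $\pi_j$ for one step and $\pi_k$ afterwards is linear, for all targets $\pi_j,\pi_k$. For a fixed horizon $H\ge3$ and small $\varepsilon$, the minimax number of episodes is as follows, up to logarithmic factors.

| Model | Sampling strategy | Episodes |
|---|---|---|
| Bellman complete | unrestricted | $\min\{K,d\}/\varepsilon^2$ |
| Switch realizable | unrestricted | $\min\{K,d^{3/2}\}/\varepsilon^2$ |
| Switch realizable | one target per episode | $\min\{K,d^{2}\}/\varepsilon^2$ |

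The first row is the familiar rate of linear models, included for comparison. The matching upper and lower bounds in the other two rows are our main results.

The main difficulty is that the weights which transfer data between policies can grow exponentially with the horizon. We keep them bounded using linear relations that are learned from a few policies and hold for all of them. The noise in these relations raises the cost to $d^2$. We then show that, viewed as a vector indexed by the policies, this noise lies mostly in a subspace of dimension about $d^{3/2}$. Monte Carlo estimation on that subspace gives the optimal rate. Appendix A outlines the argument, and Appendix B discusses earlier work.

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $e_i$ for the standard basis vectors. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of an array are taken entrywise, and $\|\cdot\|_F$ is the Frobenius norm. All projectors are orthogonal. The letter $C$ denotes a large universal constant that may change between occurrences.

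We consider an MDP with $H$ steps and countable state and action spaces, with disjoint states at different steps. An episode starts at a fixed state $s_1$. At step $h$, the pair $(R_h,s_{h+1})$ is drawn from an unknown distribution determined by $(s_h,a_h)$. Rewards are nonnegative and sum to at most $1$ along every trajectory, from every starting pair.

We are given deterministic Markov policies $\pi_1,\dots,\pi_K$, with values $V_k$ and action values $Q_h^k$, and a feature map $\phi(s,a)\in\mathbb R^d$. We abbreviate $\phi(s,j)=\phi(s,\pi_j(s))$. Features, values and parameters at step $H+1$ are zero.

Random initial states and randomized policies reduce to this case. One adds a dummy first step and appends to each state one sampled action from every target. As in [3], this takes $K$ policy queries per state.

For $\varepsilon,\delta\in(0,1)$, the goal is to output estimates with
$$\mathbb P\Big(\max_{k\in[K]}|\hat V_k-V_k|\le\varepsilon\Big)\ge1-\delta. \tag{1}$$
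An algorithm is *target-only* if it picks a target before each episode, possibly at random and adaptively, and follows it throughout the episode.

For $j,k\in[K]$, define
$$Q_h^{j,k}(s,a)=\mathbb E\big[R_h+Q_{h+1}^k(s_{h+1},\pi_j(s_{h+1}))\,\big|\,s_h=s,\ a_h=a\big].$$
In particular, $Q_h^{k,k}=Q_h^k$.

**Assumption 1 (Switch realizability).** For all $h,j,k$ there is $\theta_h^{j,k}\in\mathbb R^d$ such that $Q_h^{j,k}(s,a)=\phi(s,a)^\top\theta_h^{j,k}$ for every pair $(s,a)$ at step $h$.

For contextual bandits, this says that the mean reward is linear. For MDPs, it follows from linearity of the action values of all policies [4]. It also follows from *Bellman completeness*, by which we mean that $\mathbb E[R_h+\phi(s_{h+1},j)^\top\vartheta\mid s_h,a_h]$ is linear in $\phi(s_h,a_h)$ for all $h$, $j$ and $\vartheta\in\mathbb R^d$. Linear MDPs [5] are Bellman complete.

**Assumption 2 (Norm bounds).** There are known $L,S$ with $LS\ge1$ such that $\|\phi(s,a)\|_2\le L$ and $\|\theta_h^{j,k}\|_2\le S$.

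These bounds affect only an additive term, and our target-only algorithm does not need them. We make no coverage assumption.

Throughout, we use
$$\ell=\log\frac{2KdH}{\delta},\qquad J=\Big\lceil4\log\frac{2K}\delta\Big\rceil,\qquad\zeta=\frac\delta{8J},\qquad T=8dH.$$
A union bound at level $\zeta$ over $\mathrm{poly}(K,d,H)$ events costs a logarithmic factor $\mathcal O(\ell)$.

## 3 Planning Phase

The algorithm runs for at most $J$ rounds. A round starts with the set $\mathcal K\subseteq[K]$ of policies that still lack an estimate. Draw $k_1,\dots,k_{2T}$ independently and uniformly from $\mathcal K$, and put $I_1=[T]$ and $I_2=[2T]\setminus[T]$.

A *block* is a tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_{2T})$ of independent episodes, where $\tau_i$ follows $\pi_{k_i}$. We collect $n$ planning blocks and write $\hat{\mathbb E}$ for the average over them. With superscript $i$ marking episode $\tau_i$, define
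$$x_{h,i}=\hat{\mathbb E}\,\phi(s_h^i,a_h^i),\qquad y_{h,i}^j=\hat{\mathbb E}\,\phi(s_{h+1}^i,j).$$
Note that $y_{h,i}^{k_i}=x_{h+1,i}$.

In a bandit, a policy is evaluated by writing its mean feature as a combination of observed features. It is natural to iterate this idea. Given weights $w_{h,i}$ for $\pi_k$ at step $h$, one chooses the next weights to represent $\sum_iw_{h,i}y_{h,i}^k$. Without Bellman completeness, this vector can be far from every feature that $\pi_k$ generates. We therefore add correction vectors.

Fix $h\in[H]$ and $t\in I_2$. If $x_{h,t}=\sum_{i\in I_1}c_ix_{h,i}$ has a solution with $\|c\|_2\le1$, take the solution of least norm and set $b_{h,t}=e_t-\sum_{i\in I_1}c_ie_i\in\mathbb R^{2T}$. Otherwise set $b_{h,t}=0$. In both cases,
$$\sum_{i=1}^{2T}b_{h,t}(i)\,x_{h,i}=0,\qquad\|b_{h,t}\|_2^2\le2,\qquad\|b_{h,t}\|_1\le1+\sqrt T. \tag{2}$$
The corresponding correction vector is
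$$z_{h,t}=\sum_{i=1}^{2T}b_{h,t}(i)\,y_{h,i}^{k_t}.$$

The weights $b_{h,t}$ cancel every linear function of the step-$h$ feature, including $Q_h^{k_t,k}$. Hence $z_{h,t}^\top\theta_{h+1}^{k,k}$ equals a known combination of observed rewards, up to sampling noise, for every $k$ at once.

**Definition (Certificate).** A certificate for policy $k$ is a pair of arrays $w\in\mathbb R^{[H]\times I_1}$ and $u\in\mathbb R^{[H]\times I_2}$, with $\|w\|_2\le1$ and $\|u\|_2\le1$, such that
$$\begin{aligned}\sum_{i\in I_1}w_{1,i}x_{1,i}&=\phi(s_1,k),\\ \sum_{i\in I_1}w_{h+1,i}x_{h+1,i}&=\sum_{i\in I_1}w_{h,i}y_{h,i}^k+\sum_{t\in I_2}u_{h,t}z_{h,t}\qquad(h<H).\end{aligned} \tag{3}$$

Finding a certificate is a convex feasibility problem and does not require running $\pi_k$. Let $\mathcal C\subseteq\mathcal K$ be the set of policies that have one, and fix a certificate $(w^k,u^k)$ for each.

**Lemma 1.** For every $n\ge1$, we have $\mathbb E|\mathcal C|\ge|\mathcal K|/2$.

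The proof is in Appendix C.1. We next turn certificates into estimators. For an episode $\tau$ and a candidate parameter array $\vartheta=(\vartheta_h^{j,k})$, define the residual
$$D_h^{j,k}(\tau;\vartheta)=R_h+\phi(s_{h+1},j)^\top\vartheta_{h+1}^{k,k}-\phi(s_h,a_h)^\top\vartheta_h^{j,k}.$$
For $k\in\mathcal C$, set
$$\begin{aligned}U_k(\boldsymbol\tau;\vartheta)={}&\phi(s_1,k)^\top\vartheta_1^{k,k}+\sum_h\sum_{i\in I_1}w_{h,i}^kD_h^{k,k}(\tau_i;\vartheta)\\&+\sum_h\sum_{t\in I_2}u_{h,t}^k\sum_{i=1}^{2T}b_{h,t}(i)\,D_h^{k_t,k}(\tau_i;\vartheta).\end{aligned} \tag{4}$$

**Lemma 2.** The planning average $\hat{\mathbb E}\,U_k(\cdot\,;\vartheta)$ does not depend on $\vartheta$.

We can thus compute this average at $\vartheta=0$ and analyze it at the true array $\theta$.

**Lemma 3.** Under Assumption 1, with probability at least $1-\zeta$, every $k\in\mathcal C$ satisfies
$$\big|\hat{\mathbb E}\,U_k(\cdot\,;0)-V_k\big|\le C\sqrt{HT\ell/n}.$$

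Appendices C.2 and C.3 contain the proofs. Each block uses $2T$ episodes, so these lemmas give a target-only method with cost of order $d^2/\varepsilon^2$.

## 4 Sampling Phase

To improve on $d^2$, we need to learn how the errors of different policies are correlated. This requires a coarse estimate of $\theta$, including its values on actions that the deployed policies did not take. Define
$$r=\big\lceil TH\sqrt d\,\big\rceil,\qquad B=2T\sqrt H,\qquad\kappa=\frac1{4B\sqrt r}.$$
By (2) and Cauchy–Schwarz, the absolute coefficients of the residuals in (4) sum to at most $\sqrt{HT}(2+\sqrt T)\le B$. Both assumptions are in force in this section.

**Lemma 4 (Pilot estimate).** Given $k_1,\dots,k_{2T}$, one can use $\mathrm{poly}(d,H,LS)\,\ell^2$ fresh episodes to compute vectors $\hat\theta_h^{j,k}$ of norm at most $S$, for all $h$, $k$ and $j\in\{k,k_1,\dots,k_{2T}\}$. With probability at least $1-\zeta$, all of them satisfy
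$$\max_{t\in[2T]}\ \mathbb E_{\pi_{k_t}}\max_{i\in[K]}\Big(\phi(s_h,i)^\top\big(\hat\theta_h^{j,k}-\theta_h^{j,k}\big)\Big)^2\le\kappa^2. \tag{5}$$

Appendix D.1 gives the proof. This is the only step that switches between targets within an episode. Its accuracy $\kappa$ does not depend on $\varepsilon$.

Let $M=|\mathcal C|$, and consider the vector $U(\boldsymbol\tau)=(U_k(\boldsymbol\tau;\hat\theta))_{k\in\mathcal C}\in\mathbb R^M$ for a fresh block. Its mean $\mathbb EU$ and covariance matrix $\Gamma$ are taken conditionally on the planning and pilot data.

**Lemma 5 (Bias).** Condition on a pilot estimate satisfying (5), and let $n\ge C\ell(\varepsilon^{-2}+rB^2L^2S^2)$. With probability at least $1-\zeta$ over the planning blocks,
$$|\mathbb EU_k-V_k|\le\frac\varepsilon{6\sqrt r}\qquad\text{for all }k\in\mathcal C.$$

The proof is in Appendix D.2. A direct bound on the variance of one coordinate of $U$ is of order $dH^2$. The next result shows that far less remains after $r$ directions are removed, however large $M$ is.

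**Proposition 6 (Spectrum of the noise).** If (5) holds, there is a projector $P_0$ on $\mathbb R^M$ of rank at most $r$ with
$$\frac1M\operatorname{tr}\big((I-P_0)\Gamma\big)\le4H\sqrt d.$$

We prove this in Appendix D.3. To find such a projector, let $\hat\Gamma$ be the average of
$$\tfrac12\big(U(\boldsymbol\tau)-U(\boldsymbol\tau')\big)\big(U(\boldsymbol\tau)-U(\boldsymbol\tau')\big)^\top$$
over $\lceil Cr^2(BLS)^4\ell\rceil$ fresh pairs of blocks. Let $P$ project onto its leading $\min\{r,M\}$ eigenvectors, and put $f_k=(I-P)e_k$.

We *accept* $k\in\mathcal C$ if $P_{kk}$ and $f_k^\top\hat\Gamma f_k$ are each at most four times their respective averages over $\mathcal C$. Both quantities are nonnegative, so at least half of $\mathcal C$ is always accepted.

A *trial* consists of one fresh block $\boldsymbol\tau$ and $T$ further episodes. These episodes follow independent uniform targets $l_1,\dots,l_T\in\mathcal C$, and we denote their total rewards by $W_1,\dots,W_T$. Define
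$$Y_k=f_k^\top U(\boldsymbol\tau)+\frac MT\sum_{i=1}^TP_{k,l_i}W_i. \tag{6}$$
The second term estimates the component of $(V_k)_{k\in\mathcal C}$ in the range of $P$ by Monte Carlo. The first term estimates the rest.

**Lemma 7.** Suppose that (5) and the conclusion of Lemma 5 hold. With probability at least $1-\zeta$ over $\hat\Gamma$, every accepted $k$ satisfies
$$|\mathbb EY_k-V_k|\le\varepsilon/2,\qquad\operatorname{Var}(Y_k)\le49H\sqrt d.$$

The proof is in Appendix D.4.

## 5 Algorithm and guarantees

**Algorithm 1 (SPLICE).** *Input:* the targets, $\phi$, $\varepsilon$, $\delta$, $L$ and $S$.

1. Set $\mathcal K=[K]$.
2. Repeat the following at most $J$ times, while $\mathcal K\ne\emptyset$.
   - (a) Draw $k_1,\dots,k_{2T}$, collect $n=\lceil C\ell(\varepsilon^{-2}+rB^2L^2S^2)\rceil$ planning blocks, and compute $\mathcal C$. If $\mathcal C$ is empty, go to the next round.
   - (b) Compute the pilot estimate $\hat\theta$ of Lemma 4.
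   - (c) Compute $\hat\Gamma$, $P$ and the accepted policies.
   - (d) Run $\lceil CH\sqrt d\,\ell/\varepsilon^2\rceil$ trials. For each accepted $k$, let $\hat V_k$ be the median-of-means estimate of $\mathbb EY_k$, and remove $k$ from $\mathcal K$.
3. Return the estimates, with $\hat V_k=0$ for any remaining $k$.

The *target-only variant* uses $n=\lceil CHT\ell/\varepsilon^2\rceil$ and skips (b)–(d). It sets $\hat V_k=\hat{\mathbb E}\,U_k(\cdot\,;0)$ for every $k\in\mathcal C$ and removes $\mathcal C$ from $\mathcal K$.

**Theorem 1 (Upper bounds).** Suppose that Assumption 1 holds.

**(a)** Under Assumption 2, SPLICE satisfies (1) and uses at most
$$\mathcal O\Big(\frac{d^{3/2}H^2\ell^2}{\varepsilon^2}\Big)+\mathrm{poly}(d,H,LS)\,\ell^3$$
episodes. All but $\mathrm{poly}(d,H,LS)\,\ell^3$ of them follow a single target.

**(b)** The target-only variant satisfies (1) and uses $\mathcal O(d^2H^3\ell^2/\varepsilon^2)$ episodes.

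**(c)** Under Assumption 2 and Bellman completeness, a simplification of SPLICE satisfies (1) and uses $\mathcal O(dH\ell^2/\varepsilon^2)+\mathrm{poly}(d,H,LS)\,\ell^3$ episodes.

**Theorem 2 (Lower bounds).** There are universal constants $c_0>0$ and $d_0$ such that the following holds for all $d\ge d_0$, $K\ge2$, $H\ge3$ and $\varepsilon\le c_0$. Consider an algorithm that uses at most $N$ episodes. Suppose it satisfies (1) with $\delta=1/4$ on all instances obeying Assumptions 1 and 2 with $LS\le Cd^{3/2}$.

**(a)** Then
$$N\ge\frac{c_0}{\varepsilon^2}\min\Big\{K,\ \frac{d^{3/2}}{\sqrt{\log d}}\Big\}.$$
The same bound holds for the number of queries to a generative model.

**(b)** If the algorithm is target-only, then
$$N\ge\frac{c_0}{\varepsilon^2}\min\Big\{K,\ \frac{d^2}{\log^4d}\Big\}.$$

Both bounds hold even if all $K^H$ policies that assign a target to each step have linear action values.

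Appendix E proves both theorems. Separate Monte Carlo evaluation uses $\mathcal O(K\ell/\varepsilon^2)$ episodes, and a bandit with $\min\{K,d\}$ arms requires $\Omega(\min\{K,d\}/\varepsilon^2)$. With these two standard facts, the theorems give the table in Section 1.

## 6 Discussion

Replacing Bellman completeness by switch realizability costs a factor of $\sqrt d$. Restricting each episode to one target costs another factor of $\sqrt d$. Neither effect is captured by a design value of the form $\rho^\star$ in [3], which is at most $d$ at each step.

Three questions remain open. The additive polynomial in Theorem 1(a) has high degree, so the $d^{3/2}$ rate is established only for polynomially small $\varepsilon$. We have not determined the optimal powers of $H$ and $\log K$. Finally, our hard instances do not make every Markov policy realizable, so the exponent under that stronger assumption may be smaller.

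## AI disclosure

This paper was written by an AI system, Claude. Its proofs have not been refereed or machine-checked.

## References

[1] C. Dann, M. Ghavamzadeh, T. Marinov. Multiple-policy high-confidence policy evaluation. AISTATS, 2023.

[2] Y. Chen, A. Pacchiano, I. Paschalidis. Multiple-policy evaluation via density estimation. arXiv:2404.00195.

[3] S. Dragazis, Y. Chen, A. Pacchiano. Explore once, evaluate many: Multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252.

[4] G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.

[5] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[6] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.

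[7] Y. Duan, M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.

[8] P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

[9] X. Li, N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[10] R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.

[11] Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.

[12] V. Tkachuk, C. Szepesvári, X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.

[13] S. Karimi, X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888.

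[14] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[15] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[16] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[17] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[18] W. Alltop. Complex sequences with low periodic correlations. IEEE Transactions on Information Theory, 1980.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[21] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. Foundations of Computational Mathematics, 2019.

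# Appendix

## A Overview of our method

We ignore $H$ and logarithms in this overview. Planning deploys about $d$ randomly chosen targets. If we deployed one more, its mean features and correction vectors would probably be short combinations of those already seen. Those combinations would form a certificate. Since a certificate involves only data we already hold, the extra deployment is unnecessary.

The resulting estimator has variance about $d$ per block, and a block has about $d$ episodes. The dominant noise for policy $k$ is bilinear in its certificate $u^k$ and its parameters $\theta^{k,k}$. This bounds the sum of the square roots of the eigenvalues of its covariance. After removing $r$ directions, the average variance per block is about $d^2/r$. Monte Carlo on the removed directions costs $r/\varepsilon^2$ episodes. The total is
$$\frac1{\varepsilon^2}\Big(r+\frac{d^3}r\Big),$$
which is smallest at $r=d^{3/2}$.

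The lower bound mirrors this balance. We raise the value of one hidden policy and make small changes elsewhere to preserve linearity. Testing policies directly yields information $\varepsilon^2/K$ per episode, while the other changes yield $\varepsilon^2K/d^3$. These agree at $K=d^{3/2}$.

## B Related work

The closest work is [3], from which we take the problem, the use of mean features, and the querying of all targets on shared states. The results of [1, 2] concern tabular MDPs. For linear MDPs, the experimental design method of Wagenmaker and Jamieson [6] estimates the values of a finite policy class with a leading term linear in $d$. The dependence on $d$ in Theorem 1(c) is therefore not new.

With $u=0$, equation (3) is the moment-matching recursion behind linear fitted evaluation [7, 8, 9]. Its error can grow exponentially without completeness [10].

Weisz, György and Szepesvári [4] obtained an online control algorithm using $\widetilde{\mathcal O}(d^7H^{11}/\varepsilon^2)$ steps when every policy is realizable. Mhammedi [11] gave an oracle-efficient algorithm for that setting, and Tkachuk et al. [12] studied offline evaluation. The consistency checks in [4] discover directions in which all value parameters are small, and our correction vectors play a related role. These works use realizability of policies that change their action state by state, which Assumption 1 does not provide. Karimi and Tan [13] studied realizability for a restricted policy class and proved computational hardness. To our knowledge, the exponents $3/2$ and $2$ have not been established before.

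Several tools are borrowed. Adding weighted residuals to a pilot estimate is the doubly robust principle [14]. Treating a leading eigenspace separately and bounding the remainder through a nuclear norm is the idea behind Hutch++ [15]. Nearly orthogonal features with a hidden diagonal term appear in the lower bounds of [16, 17], and the particular vectors we use are classical [18]. Separating two indices by their first differing bit is a standard device in communication complexity.

## C Planning phase

We use Hoeffding's inequality [19]. If $X_i$ are independent, have mean zero and lie in intervals of lengths $c_i$, then $\mathbb P(|\sum_iX_i|\ge x)\le2\exp(-2x^2/\sum_ic_i^2)$.

### C.1 Proof of Lemma 1

We start with a standard fact about leverage. Given $p_0,\dots,p_T\in\mathbb R^d$, let
$$\Pi_{ij}=p_i^\top\Big(\sum_{m=0}^Tp_mp_m^\top\Big)^+p_j,$$
where $+$ denotes the pseudoinverse. Call $\lambda=\Pi_{00}$ the leverage of $p_0$. The matrix $\Pi$ is a projector of rank at most $d$, so $\mathbb E\lambda\le d/(T+1)$ when the vectors are exchangeable.

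Moreover, $p_0=\sum_{j\ge0}\Pi_{0j}p_j$ and $\sum_{j\ge1}\Pi_{0j}^2=\lambda-\lambda^2$. If $\lambda\le1/2$, dividing by $1-\lambda$ gives
$$p_0=\sum_{j\ge1}c_jp_j\quad\text{with}\quad\|c\|_2^2=\frac\lambda{1-\lambda}\le2\lambda. \tag{7}$$

For the analysis only, draw an independent uniform $k_0\in\mathcal K$ and $n$ episodes of $\pi_{k_0}$. Define $x_{h,0}$ and $z_{h,0}$ by the rules used for indices in $I_2$. Let $\lambda_h$ be the leverage of $x_{h,0}$ relative to $(x_{h,i})_{i\in I_1}$. Let $\lambda_h'$ be the leverage of $z_{h,0}$ relative to $(z_{h,t})_{t\in I_2}$.

The vectors in the first family are i.i.d. Those in the second are i.i.d. conditionally on the data indexed by $I_1$. Therefore
$$\mathbb E\sum_h(\lambda_h+\lambda_h')\le\frac{2dH}{T+1}\le\frac14,$$
and the sum is at most $1/2$ with probability at least $1/2$.

On this event, let $w_h$ and $u_h$ be the least-norm solutions of
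$$x_{h,0}=\sum_{i\in I_1}w_{h,i}x_{h,i},\qquad z_{h,0}=\sum_{t\in I_2}u_{h,t}z_{h,t}.$$
By (7), $\|w\|_2\le1$ and $\|u\|_2\le1$. In particular, $w_h$ is the coefficient vector used to define $z_{h,0}$, so
$$z_{h,0}=x_{h+1,0}-\sum_{i\in I_1}w_{h,i}y_{h,i}^{k_0}.$$
Since $x_{1,0}=\phi(s_1,k_0)$, equations (3) hold for $k_0$. Thus $\mathbb P(k_0\in\mathcal C)\ge1/2$. The index $k_0$ is uniform and independent of $\mathcal C$, which proves the lemma. ∎

### C.2 Proof of Lemma 2

After averaging (4), the terms involving $\vartheta_h^{k_t,k}$ in the last sum cancel by (2). The remaining dependence on $\vartheta$ is
$$\phi(s_1,k)^\top\vartheta_1^{k,k}+\sum_h\bigg[\Big(\sum_iw_{h,i}^ky_{h,i}^k+\sum_tu_{h,t}^kz_{h,t}\Big)^\top\vartheta_{h+1}^{k,k}-\Big(\sum_iw_{h,i}^kx_{h,i}\Big)^\top\vartheta_h^{k,k}\bigg].$$
This telescopes to zero by (3). ∎

### C.3 Proof of Lemma 3

Let $\xi_h^{j,k}(\tau)=D_h^{j,k}(\tau;\theta)$. By Assumption 1,
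$$\xi_h^{j,k}(\tau)=R_h+Q_{h+1}^k(s_{h+1},\pi_j(s_{h+1}))-Q_h^{j,k}(s_h,a_h).$$
Given the episode up to $(s_h,a_h)$, this variable has mean zero and lies in an interval of length one. Define
$$\nu_{h,t}^k(\boldsymbol\tau)=\sum_{i=1}^{2T}b_{h,t}(i)\,\xi_h^{k_t,k}(\tau_i).$$
Since $\phi(s_1,k)^\top\theta_1^{k,k}=V_k$, we have
$$U_k(\boldsymbol\tau;\theta)-V_k=\underbrace{\sum_{h,i}w_{h,i}^k\xi_h^{k,k}(\tau_i)}_{\alpha_k}+\underbrace{\sum_{h,t}u_{h,t}^k\nu_{h,t}^k(\boldsymbol\tau)}_{\beta_k}. \tag{8}$$

Fix $h$. Condition on $k_1,\dots,k_{2T}$ and on the step-$h$ pairs of all planning episodes. The vectors $b_{h,t}$ are then fixed, and the step-$h$ noises of different episodes are independent.

Apply Hoeffding's inequality with $\|b_{h,t}\|_2^2\le2$, and take a union bound over $h,i,t,k$. With probability at least $1-\zeta$, all the averages $\hat{\mathbb E}\,\xi_h^{k,k}(\tau_i)$ and $\hat{\mathbb E}\,\nu_{h,t}^k$ have absolute value at most $C\sqrt{\ell/n}$.

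Every certificate has $\|w^k\|_1,\|u^k\|_1\le\sqrt{HT}$. Averaging (8) and applying Lemma 2 finishes the proof. The certificates need not be independent of the noise. ∎

## D Sampling phase

We use two more standard results.

- **Bernstein's inequality [19].** Consider $n$ i.i.d. variables with variance at most $\sigma^2$ and absolute value at most $c$. With probability at least $1-2e^{-x}$, their average is within $C(\sigma\sqrt{x/n}+cx/n)$ of its mean.
- **Kiefer–Wolfowitz theorem [20].** For finitely many vectors $p_i\in\mathbb R^d$, there is a distribution $\lambda$ on the indices such that $\max_i(p_i^\top\Delta)^2\le d\sum_i\lambda_i(p_i^\top\Delta)^2$ for all $\Delta\in\mathbb R^d$.

### D.1 Proof of Lemma 4

We call Theorem 1(b) as a subroutine. Its proof uses only Lemmas 1–3.

**Reduction to moments.** Fix $h$, and define a distribution $\mu_h$ on step-$h$ pairs as follows. Choose $t\in[2T]$ uniformly and run $\pi_{k_t}$ until $s_h$. Then play $\pi_i(s_h)$, with $i$ drawn from a Kiefer–Wolfowitz distribution for $\{\phi(s_h,i)\}_{i\in[K]}$.

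Put $\Sigma=\mathbb E_{\mu_h}\phi\phi^\top$. For an error vector $\Delta$ of norm at most $2S$, the left side of (5) is at most
$$2Td\,\Delta^\top\Sigma\Delta\le4TdS\,\|\Sigma\Delta\|_2. \tag{9}$$
It therefore suffices to estimate $\Sigma$ and the vectors $\Sigma\theta_h^{j,k}=\mathbb E_{\mu_h}[\phi\,Q_h^{j,k}]$.

**Auxiliary MDPs.** Let $\omega(s,a)\in[0,1]$ be the positive or negative part of a coordinate of $\phi/L$. Form an MDP whose first step has a single pair, with feature $e_1$. That step draws $(s_h,a_h)\sim\mu_h$. With probability $1-\omega(s_h,a_h)$, it enters a chain of states with zero rewards and zero features. Otherwise it executes $a_h$, pays $R_h$, and continues in the original MDP from $s_{h+1}$. The value of $\pi_k$ in this MDP is $\mathbb E_{\mu_h}[\omega Q_h^{k,k}]$.

For each $j\in\{k_1,\dots,k_{2T}\}$, form a second version. In the surviving case, its first step also executes $\pi_j$ at step $h+1$, pays $R_h+R_{h+1}$, and continues from $s_{h+2}$. The value of $\pi_k$ is now $\mathbb E_{\mu_h}[\omega Q_h^{j,k}]$. When $h=H$, the first version already gives this value.

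Each auxiliary MDP has horizon at most $H$ and total reward at most $1$. It satisfies Assumption 1, because its first step has only one pair and its later steps inherit linearity. One real episode simulates one auxiliary episode.

**Estimation.** Set $\varepsilon_0=\kappa^2/(24Td^{3/2}LS)$. Over all $h$, there are at most $2dH(2T+1)$ auxiliary MDPs. Apply Theorem 1(b) to each, with accuracy $\varepsilon_0$ and total failure probability $\zeta/2$. This gives vectors $\hat g^{j,k}$ with
$$\|\hat g^{j,k}-\Sigma\theta_h^{j,k}\|_2\le2\sqrt d\,L\varepsilon_0.$$

For each $h$, take $\mathcal O(dL^2S^2\ell/\varepsilon_0^2)$ further samples from $\mu_h$. With total failure probability $\zeta/2$, the empirical second-moment matrix $\hat\Sigma$ has entrywise error at most $L\varepsilon_0/(\sqrt d\,S)$. Hence $\|(\hat\Sigma-\Sigma)\vartheta\|_2\le\sqrt d\,L\varepsilon_0$ whenever $\|\vartheta\|_2\le S$.

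Let $\hat\theta_h^{j,k}$ minimize $\|\hat\Sigma\vartheta-\hat g^{j,k}\|_2$ over this ball. The true parameter shows that the minimum is at most $3\sqrt d\,L\varepsilon_0$. By the triangle inequality,
$$\|\Sigma(\hat\theta_h^{j,k}-\theta_h^{j,k})\|_2\le6\sqrt d\,L\varepsilon_0.$$
Substituting into (9) gives (5). Since $1/\varepsilon_0=\mathrm{poly}(d,H,LS)$, the number of episodes is as claimed. ∎

### D.2 Proof of Lemma 5

Define $\gamma_k(\boldsymbol\tau)=U_k(\boldsymbol\tau;\hat\theta)-U_k(\boldsymbol\tau;\theta)$. It equals a constant plus a linear combination of the variables
$$D_h^{j,k}(\tau_i;\hat\theta)-D_h^{j,k}(\tau_i;\theta),\qquad j\in\{k,k_1,\dots,k_{2T}\}, \tag{10}$$
with total absolute weight at most $B$. By (5), each variable in (10) has $L^2$ norm at most $2\kappa$. Its absolute value is at most $4LS$.

For a fresh block, $\alpha_k$ and $\beta_k$ in (8) have mean zero. Lemma 2 gives $\hat{\mathbb E}\gamma_k=0$. Consequently,
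$$\mathbb EU_k-V_k=\mathbb E\gamma_k-\hat{\mathbb E}\gamma_k.$$

Given $k_1,\dots,k_{2T}$, the pilot is independent of the planning blocks. We may therefore apply Bernstein's inequality to each variable in (10) and take a union bound. With probability at least $1-\zeta$, for all $k\in\mathcal C$,
$$|\mathbb EU_k-V_k|\le CB\Big(\kappa\sqrt{\frac\ell n}+\frac{LS\ell}n\Big). \tag{11}$$
Now $B\kappa=1/(4\sqrt r)$ and $\varepsilon^{-2}+rB^2L^2S^2\ge2\sqrt r\,BLS/\varepsilon$. A large enough constant in the choice of $n$ makes (11) at most $\varepsilon/(6\sqrt r)$. ∎

### D.3 Proof of Proposition 6

For a fresh block, $U_k-V_k=\alpha_k+\beta_k+\gamma_k$.

The summands of $\alpha_k$ are martingale differences within an episode and are independent across episodes. Thus $\operatorname{Var}(\alpha_k)\le\|w^k\|_2^2/4\le1/4$. By the bounds on (10), the standard deviation of $\gamma_k$ is at most $2B\kappa\le1/2$. Hence
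$$\operatorname{Var}(\alpha_k+\gamma_k)\le1. \tag{12}$$

It remains to control the centered vector $\beta=(\beta_k)_{k\in\mathcal C}$. Write $\mathbb E_h$ for expectation given $(s_h,a_h)$. By the definition of $Q_h^{j,k}$,
$$\xi_h^{j,k}=\big(R_h-\mathbb E_hR_h\big)+\big(\phi(s_{h+1},j)-\mathbb E_h\phi(s_{h+1},j)\big)^\top\theta_{h+1}^{k,k}.$$
For fixed $j$ and a fixed episode, this is an affine function of $\theta_{h+1}^{k,k}$. The random vector $\nu_{h,t}=(\nu_{h,t}^k)_{k\in\mathcal C}$ therefore always lies in the subspace
$$E_h=\big\{(c+p^\top\theta_{h+1}^{k,k})_{k\in\mathcal C}:c\in\mathbb R,\ p\in\mathbb R^d\big\},$$
which has dimension at most $d+1$.

Let the columns of $\Psi_h$ be an orthonormal basis of $E_h$, and write $\nu_{h,t}=\Psi_hg_{h,t}$. Independence of the episodes gives $\mathbb E(\nu_{h,t}^k)^2\le\|b_{h,t}\|_2^2/4\le1/2$. Hence $\mathbb E\|g_{h,t}\|_2^2\le M/2$.

Stack the vectors $g_{h,t}$ into $g$. Let $F$ have the corresponding column blocks $\operatorname{diag}\big((u_{h,t}^k)_{k\in\mathcal C}\big)\Psi_h$. Then $\beta=Fg$, and $F$ does not depend on the fresh block. Since $\sum_t(u_{h,t}^k)^2\le1$ for all $h$ and $k$,
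$$\|F\|_F^2\le\sum_h\|\Psi_h\|_F^2\le2dH,\qquad\mathbb E\|g\|_2^2\le HTM/2.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F(\mathbb Egg^\top)^{1/2}$. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$\Big(\sum_i\sigma_i\Big)^2\le dH^2TM.$$
Let $P_0$ project onto the leading $\min\{r,M\}$ left singular vectors. Every $\sigma_i$ with $i>r$ is at most $\frac1r\sum_j\sigma_j$. Therefore
$$\mathbb E\|(I-P_0)\beta\|_2^2=\sum_{i>r}\sigma_i^2\le\frac{dH^2TM}r\le MH\sqrt d.$$
Together with (12), this gives
$$\operatorname{tr}\big((I-P_0)\Gamma\big)=\mathbb E\|(I-P_0)(U-\mathbb EU)\|_2^2\le2MH\sqrt d+2M\le4MH\sqrt d.\qquad∎$$

### D.4 Proof of Lemma 7

We have $|U_k|\le LS+B(1+2LS)\le4BLS$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$, all entries of $\hat\Gamma-\Gamma$ have absolute value at most $1/r$. On this event,
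$$|f^\top(\hat\Gamma-\Gamma)f|\le\|f\|_1^2/r\qquad\text{for all }f\in\mathbb R^M. \tag{13}$$

Any projector $P'$ satisfies $\|(I-P')e_k\|_1\le1+\sqrt{MP'_{kk}}$. If its rank is at most $r$, the squares of these norms average to at most $2+2r\le4r$.

Apply (13) to the columns of $I-P_0$, and use the optimality of $P$ for $\hat\Gamma$. Proposition 6 gives
$$\frac1M\sum_kf_k^\top\hat\Gamma f_k\le\frac1M\operatorname{tr}\big((I-P_0)\hat\Gamma\big)\le4H\sqrt d+4\le8H\sqrt d.$$
An accepted $k$ thus has $MP_{kk}\le4r$ and $\|f_k\|_1\le3\sqrt r$. By (13) again,
$$f_k^\top\Gamma f_k\le32H\sqrt d+9\le41H\sqrt d.$$

Write $V=(V_k)_{k\in\mathcal C}$. The second term of (6) is independent of the first and has mean $(PV)_k$. Its variance is at most
$$\frac MT\sum_lP_{kl}^2=\frac{MP_{kk}}T\le\frac{4r}T\le8H\sqrt d.$$
This proves the variance bound. Finally, $\mathbb EY_k-V_k=f_k^\top(\mathbb EU-V)$, whose absolute value is at most $3\sqrt r\cdot\varepsilon/(6\sqrt r)=\varepsilon/2$. ∎

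## E Algorithm and guarantees

We use the median-of-means bound [21]. For i.i.d. variables of variance at most $\sigma^2$, take the median of $\lceil8\log(1/\delta')\rceil$ averages, each of $\lceil4\sigma^2/x^2\rceil$ samples. The result is within $x$ of the mean with probability at least $1-\delta'$.

### E.1 Proof of Theorem 1

In every variant, a round removes at least half of $\mathcal C$. By Lemma 1, it multiplies the expected size of $\mathcal K$ by at most $3/4$. The probability that any policy remains after $J$ rounds is at most $K(3/4)^J\le\delta/2$. It suffices to show that each round produces an inaccurate estimate with probability at most $4\zeta$, because $4\zeta J=\delta/2$.

**Part (b).** Lemma 3 and the choice of $n$ give accuracy $\varepsilon$ with failure probability $\zeta$ per round. The number of episodes is at most $2TnJ=\mathcal O(d^2H^3\ell^2/\varepsilon^2)$.

**Part (a).** Lemmas 4, 5 and 7 fail with total probability at most $3\zeta$. Otherwise, apply the median-of-means bound with $x=\varepsilon/2$, $\sigma^2=49H\sqrt d$ and $\delta'=\zeta/K$. Every accepted policy is then estimated to accuracy $\varepsilon$, except with further probability $\zeta$.

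A trial uses $3T$ episodes, so the trials of one round use $\mathcal O(d^{3/2}H^2\ell/\varepsilon^2)$. Planning, the pilot and covariance estimation together use $\mathcal O(dH\ell/\varepsilon^2)+\mathrm{poly}(d,H,LS)\,\ell^2$. Multiplying by $J=\mathcal O(\ell)$ gives the bound. Only the pilot switches between targets.

**Part (c).** Keep steps (a) and (b) of the algorithm. Let $U_k^\circ$ be (4) without its last sum. Estimate every $k\in\mathcal C$ by the median of means of $U_k^\circ(\cdot\,;\hat\theta)$ over $\mathcal O(\ell/\varepsilon^2)$ fresh blocks.

Put $\gamma_k^\circ=U_k^\circ(\cdot\,;\hat\theta)-U_k^\circ(\cdot\,;\theta)$. The variance per block is at most $1$, as in (12), and the bias is $\mathbb E\gamma_k^\circ$. The argument for (11) bounds $|\mathbb E\gamma_k^\circ-\hat{\mathbb E}\gamma_k^\circ|$ by $\varepsilon/6$. The calculation in Lemma 2 gives
$$\hat{\mathbb E}\gamma_k^\circ=-\sum_{h,t}u_{h,t}^k\sum_ib_{h,t}(i)\,\hat{\mathbb E}Z_{h,t}^k(\tau_i),\qquad Z_{h,t}^k=\phi(s_{h+1},k_t)^\top\big(\hat\theta_{h+1}^{k,k}-\theta_{h+1}^{k,k}\big).$$

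By Bellman completeness, $\mathbb E_hZ_{h,t}^k$ is linear in $\phi(s_h,a_h)$. Equation (2) therefore lets us replace $Z_{h,t}^k$ by $Z_{h,t}^k-\mathbb E_hZ_{h,t}^k$. These variables are centered, have variance at most $\kappa^2$, and are bounded by $4LS$.

Bernstein's inequality now bounds $|\hat{\mathbb E}\gamma_k^\circ|$ by the right side of (11), with failure probability $\zeta$. The bias is thus at most $\varepsilon/3$. The pilot, the two Bernstein bounds and the median of means fail with total probability at most $4\zeta$. Counting episodes as in part (a) gives the claim. ∎

### E.2 Proof of Theorem 2

It suffices to take $H=3$, since we can append steps with zero rewards and features. We may also pad features with zeros and duplicate policies.

**Nearly orthogonal vectors.** Let $q$ be a large prime. For $(a,b)\in\mathbb F_q^2$, consider the unit vector $\big(q^{-1/2}e^{2\pi\mathrm i(ax^2+bx)/q}\big)_{x\in\mathbb F_q}$, viewed in $\mathbb R^{2q}$. Its coordinates have absolute value at most $q^{-1/2}$. A quadratic Gauss sum has modulus $\sqrt q$, and a nontrivial linear character sums to zero. Distinct vectors therefore have inner product at most $q^{-1/2}$ in absolute value.

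Take $K\le q^2$ of these vectors, $v_1,\dots,v_K$, and write
$$G_{ij}=\langle v_i,v_j\rangle=\mathbf 1\{i=j\}+\frac{g_{ij}}{\sqrt q},\qquad g_{ii}=0,\quad|g_{ij}|\le1. \tag{14}$$

**The models.** The action set is $[K]$, and $\pi_k$ always plays $k$. We denote the three actions of an episode by $i,j,l$. A step-3 state is a vector $y\in\mathbb R^{2q}$ with $\max_l|\langle y,v_l\rangle|\le1$; only finitely many will occur. Action $l$ at $y$ pays $(1+\langle y,v_l\rangle)/2$. There are no other rewards.

For $|t|\le1/2$, let $\mathsf N_k(t)$ give probability $(1+2t\langle y,v_k\rangle)/(4q)$ to each of the $4q$ points $y=\pm\sqrt q\,e_c$. Its mean is $tv_k$, and $\mathsf N_k(0)$ is uniform.

Let $\eta=18\varepsilon$. We define models $\mathcal M_1,\dots,\mathcal M_K$. After the first action $i$, one of three branches is chosen uniformly. The step-2 state records $i$, the branch, and possibly a random label. In $\mathcal M_k$, the branches behave as follows.

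- **Branch A.** The label is a sign $\varsigma$ with mean $\eta\mathbf 1\{i=k\}$. Action $j$ leads to $y=\varsigma\mathbf 1\{i=j\}v_j$. The mean of $y$ is $\eta\mathbf 1\{i=j=k\}v_k$.
- **Branch B.** There is no label. Action $j$ leads to $y\sim\mathsf N_k(\eta g_{ij}G_{jk}/\sqrt q)$.
- **Branch C.** We give two versions below. In both, the mean of $y$, averaged over the label, is $-\eta g_{ij}g_{jk}v_k/q$.

By (14), the three means sum to
$$\eta\,\mathbf 1\{j=k\}\Big(\mathbf 1\{i=k\}+\frac{g_{ik}}{\sqrt q}\Big)v_k=\eta\,\mathbf 1\{j=k\}\,G_{ik}v_k.$$
The expected return of the action sequence $(i,j,l)$ in $\mathcal M_k$ is therefore
$$\frac12+\frac\eta6\,G_{ik}\,\mathbf 1\{j=k\}\,G_{lk}. \tag{15}$$
So $V_k=1/2+3\varepsilon$, and every other target has value $1/2$.

In the reference model $\mathcal M_0$, all labels are uniform and each $\mathsf N_k(t)$ is replaced by the uniform distribution. With the symmetric label sets defined below, every action sequence has expected return $1/2$ in $\mathcal M_0$.

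**Branch C for part (a).** Assume $K\le q^{3/2}/\sqrt{\log q}$, and put $A^2=6(1+K/q)\log(2K)$. Then
$$\frac{A^2}{q^2}\le C\log q\,\Big(\frac1{q^2}+\frac K{q^3}\Big)\le\frac CK. \tag{16}$$
For $\sigma\in\{\pm1\}^K$, define $y(\sigma,j)=A^{-1}\sum_m\sigma_mg_{jm}v_m$. Let $\mathcal G$ be the set of $\sigma$ for which $|\langle y(\sigma,j),v_l\rangle|\le1$ for all $j,l$. This set is symmetric under negation. Since $\sum_mG_{ml}^2\le1+K/q$, Hoeffding's inequality shows that its complement has uniform measure at most $2K^2(2K)^{-3}=1/(4K)$.

Let $\Lambda$ be the mean of $\sigma\sigma^\top$ under the uniform distribution on $\mathcal G$. Its diagonal entries are $1$, and its other entries have absolute value at most $1/(2K)$. The absolute row sums of $\Lambda-I$ are thus at most $1/2$. Hence $\Lambda$ is invertible and $\|\Lambda^{-1}\sigma\|_\infty\le2$.

In $\mathcal M_k$, the label $\sigma\in\mathcal G$ has density
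$$1-\frac{\eta A}q(\Lambda^{-1}\sigma)_k$$
relative to the uniform distribution. By symmetry and (16), this is a probability density when $c_0$ is small. Under it, $\mathbb E\sigma=-(\eta A/q)e_k$. Action $j$ leads to $y=g_{ij}\,y(\sigma,j)$, which has the required mean.

**Branch C for part (b).** Let $m=\lceil2\log_2q\rceil$, assume $K\le q^2/m^2$, and identify the indices with distinct $m$-bit strings. Write $j_p$ for the $p$th bit of $j$ and $j_{<p}$ for its first $p-1$ bits.

The label consists of a uniform position $p\in[m]$ and an independent sign $\sigma(x)$ for each string $x$ of length $p-1$. In $\mathcal M_k$, the sign $\sigma(k_{<p})$ has mean $-2m\eta/q$, and the others are unbiased. Action $j$ leads to
$$y\sim\mathsf N_k\Big(\tfrac12\,g_{ij}\,\sigma(j_{<p})\,\mathbf 1\{j_p\ne k_p\}\,g_{jk}\Big).$$
If $j\ne k$, exactly one position satisfies $j_{<p}=k_{<p}$ and $j_p\ne k_p$. Averaging over the label then gives the required mean. If $j=k$, both the mean and $g_{jk}$ vanish.

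**Realizability.** All models share the following features.

At step 1, the feature is $(1,v_i)$. The return (15) is linear in it for all $j,l$. At step 3, the feature is the reward itself.

At step 2, the feature has a constant coordinate and three groups of coordinates, of which at most one is nonzero.

1. When the transition is deterministic, the first group holds the next state $y$, which does not depend on the model.
2. In branch B, the second group holds $g_{ij}v_j$.
3. In branch C of part (b), the third group holds $g_{ij}\,\sigma(j_{<p})\,e_{(p,j_p)}\otimes v_j\in\mathbb R^{2m}\otimes\mathbb R^{2q}$.

In every model, the conditional mean of $y$ is a linear function of this feature. For the third group, this follows from
$$\mathbf 1\{j_p\ne k_p\}\,g_{jk}=\Big\langle e_{(p,j_p)}\otimes v_j,\ \sqrt q\sum_{p'=1}^me_{(p',1-k_{p'})}\otimes v_k\Big\rangle.$$
So the step-2 action value is linear for every final action $l$. All $K^3$ assignments of targets to steps are therefore realizable, and Assumption 1 holds.

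In part (a), the dimension is $4q+1$, with $L=\mathcal O(K)$ and $S=\mathcal O(1)$. In part (b), it is $4q+4mq+1$, with $L=\mathcal O(1)$ and $S=\mathcal O(\sqrt{mq})$. In both cases $LS\le Cd^{3/2}$.

**Information per observation.** Suppose that $\mathsf P'$ has density $1+\psi$ relative to $\mathsf P$, with $|\psi|\le1/2$. Then $\mathrm{KL}(\mathsf P\|\mathsf P')\le\mathbb E_{\mathsf P}\psi^2$, because $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$.

In part (a), the kernels of $\mathcal M_0$ and $\mathcal M_k$ differ only in the label of branch A, the transition of branch B, and the label of branch C. The respective divergences are at most
$$\eta^2\mathbf 1\{i=k\},\qquad\frac{4\eta^2G_{jk}^2}q,\qquad\frac{4\eta^2A^2}{q^2}.$$
We have $\frac1K\sum_kG_{jk}^2\le1/K+1/q$. Together with (16) and $K\le q^2$, this shows that at every state–action pair the divergence averaged over $k$ is at most $C\eta^2/K$.

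In part (b), a target-only episode has $i=j$, and so $g_{ij}=0$. Its step-2 transitions in branches B and C are then uniform in every model. Only the labels differ, with total divergence at most $\eta^2\mathbf 1\{i=k\}+4m^2\eta^2/q^2$. The average over $k$ is again at most $C\eta^2/K$.

**Conclusion.** Let $\mathbb P_k$ be the law of the algorithm's transcript in $\mathcal M_k$. Features and policy queries reveal nothing, because they are the same in all models. The chain rule for divergence gives
$$\frac1K\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{CN\eta^2}K.$$
In part (a), this also holds for $N$ queries to a generative model, since our bound applies at every state–action pair.

The event $\{\hat V_k\ge1/2+3\varepsilon/2\}$ has probability at most $1/4$ under $\mathbb P_0$ and at least $3/4$ under $\mathbb P_k$. By Pinsker's inequality, each divergence on the left is at least $1/2$. Hence $N=\Omega(K/\varepsilon^2)$ throughout the stated ranges of $K$.

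By Bertrand's postulate, we can choose a prime $q=\Theta(d)$ in part (a) and $q=\Theta(d/\log d)$ in part (b), with feature dimension at most $d$. The admissible ranges of $K$ then extend to $\Theta(d^{3/2}/\sqrt{\log d})$ and $\Theta(d^2/\log^4d)$, respectively. Duplicating policies handles larger $K$. ∎
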